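\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathrm E}
\newcommand{\dN}{\mathbb N}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\textbf{No Free Lunch for a Few Evaluations:\\How Many Local Minima Does It Take?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}\normalsize
\noindent
Restricting the number of local minima of the target functions
violates the precondition of the No-Free-Lunch-theorem (NFL-theorem).
This leaves open whether algorithms that stop after $m$ evaluations
can differ. We determine asymptotically, for every fixed $m$, how few
local minima on $\{0,1\}^\ell$ are compatible with an NFL-result for
$m$ evaluations. First, for large $\ell$ there is a distribution of
\emph{unimodal} functions on which all comparison-based algorithms
perform exactly alike for four evaluations. An NFL-result for five
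evaluations already forces asymptotically half as many local minima as
a random function has. Second, the least mean number of local minima
is $(\Phi_{\lfloor(m-1)/4\rfloor}+o(1))\,2^\ell/\ell$, where the
constants $0,\frac12,\frac{113}{144},\dots$ come from a Poisson moment
problem. It thus rises at every fourth evaluation. The same formula
holds for arbitrary algorithms and performance measures if the set of
cost-values may be large.
\end{abstract}

\section{Introduction}

All non-repeating search algorithms perform alike when the target
function is drawn uniformly from a set that is closed under
permutation \cite{wm,svw}. For a general distribution this is the case
exactly if the distribution is invariant under permutations of the
search space \cite{it,streeter}. Igel and Toussaint observed that
natural constraints rule out this invariance, among them any
non-trivial bound on the number of local minima \cite{it-ipl,it}; see
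\cite{mcdermott} for an extension and a survey. However, the algorithms
that are shown to differ in \cite{it} visit the whole search space.
For short searches, NFL-results need less symmetry. Griffiths and
Orponen related them to block designs \cite{go}, and Whitley and Rowe
studied them for prescribed algorithms \cite{wr}. What such a result
implies about local minima does not seem to have been asked.

This paper deals with the following questions. Does equal performance
during a few evaluations force the target functions to be rugged? For
how many evaluations can an NFL-result hold on unimodal functions? What
is the least mean number $L_m(\ell)$ of local minima on $\{0,1\}^\ell$
under an NFL-result for $m$ evaluations? And does it matter whether
the algorithms see cost-values or only compare them? Sections
\ref{sec:lower} to \ref{sec:values} give the answers. As
$\ell\to\infty$, the first values are
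\[
L_m(\ell)=1\ \ (m\le4),\qquad
L_m(\ell)\sim\frac12\,\frac{2^\ell}{\ell}\ \ (5\le m\le8),\qquad
L_m(\ell)\sim\frac{113}{144}\,\frac{2^\ell}{\ell}\ \ (9\le m\le12).
\]
We begin by fixing the scenario.

\section{Preliminaries}\label{sec:prel}

The search space is $\X=\{0,1\}^\ell$ with the Hamming neighborhood,
and $N=2^\ell$. Target functions $f:\X\to\Y$ are injective, where $\Y$
is finite and totally ordered. Replacing the cost-values by their
ranks $1,\dots,N$ gives the \emph{ranking} of $f$. Let $\nu(f)$ be the
number of local minima, and call $f$ \emph{unimodal} if $\nu(f)=1$. A
uniformly random ranking has $\E\,\nu=N/(\ell+1)$. In asymptotic
statements, $m$ is fixed and $\ell\to\infty$.

As in \cite{it}, an algorithm $a$ chooses each new point from the
history and never repeats a point. Its first $m$ cost-values form the
sequence $Y(f,m,a)$, and a performance measure $c$ is a real function
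of this sequence. A distribution $p$ of target functions gives an
\emph{NFL-result for $m$ evaluations} if, for all $c$ and $k$,
\begin{equation}\label{eq:nfl}
\sum_f p(f)\,\delta(k,c(Y(f,m,a)))\quad\text{does not depend on }a\enspace.
\end{equation}
Here $\delta$ is the Kronecker function. Algorithms and measures are
\emph{comparison-based} if they use only the relative order of the
observed cost-values. We call $p$ \emph{$m$-uniform} if the
cost-values of any $m$ distinct points are in uniformly random order.
This property is also known as $m$-rankwise independence \cite{itt}.
The usual proof of the NFL-theorem yields:

\begin{lemma}\label{lem:nfl}
(a) Condition (\ref{eq:nfl}) holds iff $(f(x_1),\dots,f(x_m))$ has the
same law for all tuples of distinct points. (b) It holds for all
comparison-based algorithms and measures iff $p$ is $m$-uniform.
\end{lemma}
\begin{proof}
For necessity, use algorithms with a fixed search order and indicator
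functions as measures. Conversely, feed a sequence of $m$ cost-values
to a deterministic algorithm. This determines points $x_1,\dots,x_m$,
and the run on $f$ produces the sequence iff $(f(x_1),\dots,f(x_m))$
equals it. For (b), feed a relative order instead. Stochastic
algorithms are mixtures of deterministic ones.\qed
\end{proof}

We define $L_m(\ell)$ as the minimum of $\E\,\nu$ over all $m$-uniform
distributions of rankings. It is non-decreasing in $m$. Arbitrary
algorithms are treated in Sect.~\ref{sec:values}.

The constants in our results are optimal Bonferroni bounds,
cf.~\cite{prekopa}. A polynomial $P$ is \emph{admissible} if
$P(0)\le1$ and $P(z)\le0$ for $z\in\dN=\{1,2,\dots\}$. With
$Z_\lambda$ Poisson distributed with mean $\lambda$, put $\Phi_0=0$ and,
for $i\ge1$,
\[
\phi_i(\lambda)=\sup\{\E P(Z_\lambda): P\text{ admissible},\ \deg P<2i\}\enspace,
\qquad \Phi_i=\int_0^\infty\phi_i(\lambda)\,d\lambda\enspace.
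\]
Clearly $0\le\phi_i(\lambda)\le e^{-\lambda}$. The function $\phi_i$
is non-increasing, because $z\mapsto\E P(z+Z_\lambda)$ is admissible
whenever $P$ is. The polynomials $\sum_{r<2i}(-1)^r\binom zr$ are
admissible, so $\Phi_i\to1$.

\begin{example}
If a law $\mu$ on $\dN_0$ shares its first $2i-1$ moments with
$Z_\lambda$, then $\phi_i(\lambda)\le\mu(0)$. For $\lambda\le1$ the law
$\mu(z)=\frac{\lambda^z}{z!}\sum_{r<2i-z}\frac{(-\lambda)^r}{r!}$ shows
that $\phi_i(\lambda)=\sum_{r<2i}(-\lambda)^r/r!$. Hence the $\Phi_i$
increase strictly, and $\Phi_1=1/2$. For $1\le\lambda\le2$ take
$P(z)=(1-z)(3-z)(4-z)/12$ and the law on $\{0,1,3,4\}$ with
\[
\mu(1)=\lambda-\tfrac23\lambda^2+\tfrac16\lambda^3,\quad
\mu(3)=\tfrac16\lambda^2(2-\lambda),\quad
\mu(4)=\tfrac1{12}\lambda^2(\lambda-1)\enspace.
\]
They give $\phi_2(\lambda)=(2-\lambda)(6-3\lambda+\lambda^2)/12$ on this
interval. Therefore $\Phi_2=5/8+23/144=113/144$.
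\end{example}

\section{Local Minima Forced by an NFL-Result}\label{sec:lower}

Whether a point is a local minimum depends on $\ell+1$ cost-values.
Can a condition on a few points control this? For cost-values of
limited \emph{independence} it can, by truncated inclusion-exclusion
\cite{indyk,pt}. But $m$-uniformity concerns only the order of the
values and is much weaker. We recover enough independence from a sum
of squares in which one point serves as a threshold. This device is
familiar from rank tests \cite{bkr} and quasirandom permutations
\cite{kp}.

\begin{theorem}\label{thm:lower}
For $i\ge1$ we have $L_{4i+1}(\ell)\ge(\Phi_i-o(1))\,N/\ell$.
\end{theorem}
\begin{proof}
Let $f$ be a $(4i+1)$-uniform ranking, and let $z_x$ be the number of
neighbors of $x$ that are better than $x$. An $r$-star consists of a
center and $r$ of its neighbors. For $0\le r<2i$ put
\[
A_r(k)=\sum_{x:f(x)\le k}\binom{z_x}{r}\enspace,\qquad
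a_r(k)=\frac{N}{r+1}\binom{\ell}{r}\binom{k}{r+1}\Big/\binom{N}{r+1}\enspace.
\]
Thus $A_r(k)$ counts the $r$-stars that lie among the $k$ best points
and whose center is their worst point. For a uniformly random ranking
its mean is $a_r(k)$. Its variance is then $O(N\ell^{2r})$, since the
indicators of disjoint stars have non-positive covariance and each of
the $N\binom\ell r$ stars meets $O(\ell^r)$ others. So for a uniformly
random ranking
\begin{equation}\label{eq:sos}
\E\sum_{k=0}^{N-1}\bigl(A_r(k)-a_r(k)\bigr)^2=O(N^2\ell^{2r})\enspace.
\end{equation}
Substitute $k=f(u)-1$ and sum over $u\in\X$. The number
$\binom{k}{r+1}$ counts the sets of $r+1$ points that are all better
than $u$. Hence $A_r(k)-a_r(k)$ is a fixed linear combination of
indicators, each determined by the order of $u$ and $r+1$ other points.
Each term of its square involves at most $2r+3\le4i+1$ points.
Consequently (\ref{eq:sos}) holds for $f$ as well.

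Fix $\lambda\ge0$. By (\ref{eq:sos}), some integer $k(\lambda)$ between
$\lambda N/\ell$ and $\lambda N/\ell+N/\ell^2$ satisfies
$\E(A_r-a_r)^2=O(N\ell^{4i})$ for all $r<2i$. Then
\[
\E A_r(k(\lambda))=\Bigl(\frac{\lambda^{r+1}}{(r+1)!}+o(1)\Bigr)\frac N\ell\enspace.
\]
Let $P(z)=\sum_{r<2i}b_r\binom zr$ be admissible and
$\lambda<\lambda'$. The number of local minima with rank in
$(k(\lambda),k(\lambda')]$ is at least the sum of $P(z_x)$ over the
points with these ranks. This sum equals
$\sum_rb_r(A_r(k(\lambda'))-A_r(k(\lambda)))$ and has mean
\[
\Bigl(\int_\lambda^{\lambda'}\E P(Z_t)\,dt+o(1)\Bigr)\frac N\ell\enspace.
\]
The functions $t\mapsto\E P(Z_t)$ are polynomials, and $\phi_i$ is the
supremum of countably many of them, including zero. The maximum of
finitely many is piecewise equal to one of them. Add the estimates
for the pieces of a bounded interval and apply monotone
convergence.\qed
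\end{proof}

For $i=1$ the proof also gives an advantage in the quality of the best
point found. Random search has mean best rank $(N+1)/(m+1)$ after $m$
evaluations.

\begin{corollary}\label{cor:app}
Let $\varepsilon>0$ and let $\ell$ be large. For every distribution
with $\E\,\nu\le(\frac12-\varepsilon)N/\ell$ there are four fixed
points whose best rank has mean less than $(N+1)/5$.
\end{corollary}
\begin{proof}
Otherwise all sets of four points have mean exactly $(N+1)/5$, as this
is their average. Let $e(k)=2A_1(k)/(N\ell)$. A random point avoids the
$k$ best points with probability $b_1=1-k/N$, and a random edge does so
with probability $b_2=1-2k/N+e(k)$. Sample independently two edges, or
one edge and two points, or four points. The mean best ranks are
$\E\sum_kb_2^2$, $\E\sum_kb_2b_1^2$, and $\sum_kb_1^4$. Each equals
$(N+1)/5+O(1)$, since a point is repeated with probability $O(1/N)$.
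Their second difference is $\E\sum_k(e(k)-k^2/N^2)^2=O(1)$. This gives
(\ref{eq:sos}) for $r=1$, and the case $r=0$ is trivial. The rest of
the above proof uses only (\ref{eq:sos}) and yields
$\E\,\nu\ge(\frac12-o(1))N/\ell$.\qed
\end{proof}

\section{Hiding Structure from Comparisons}\label{sec:hide}

To show that theorem \ref{thm:lower} is sharp, we arrange the good
points so that few of them are local minima. Can the bad points then
be ordered so that $m$ evaluations reveal nothing? We give a general
sufficient condition. In this section $s\ge2$ and $m=2s$, and $C$
denotes constants that depend only on $s$.

All functions on cubes $[0,1]^r$ are bounded and measurable. A
\emph{chamber} is one of the $r!$ regions on which the coordinates have
a fixed strict order. A function is \emph{centered} if its integral in
any single variable vanishes. A function of $r\le m$ variables is
\emph{silent} if, regarded as a function on $[0,1]^m$, it has integral
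zero over every chamber. Let $J=(3/4,7/8)$ and $J'=(7/8,1)$.

\begin{lemma}\label{lem:lin}
For $r\le m$ there is a linear map $\Lambda$ on the centered functions
of $r$ variables such that $\Lambda g$ is centered and supported in
$J^r$, $\|\Lambda g\|_\infty\le C\|g\|_1$, and $g+\Lambda g$ is silent.
\end{lemma}
\begin{proof}
Let $\Psi g$ be the vector of the $m!$ chamber integrals of a centered
$g$. It suffices to show that the centered functions supported in
$J^r$ yield the whole image of $\Psi$. We can then compose $-\Psi$ with
a right inverse on this finite-dimensional image.

Take a linear functional of $\Psi g$ that vanishes on those functions.
It has the form $\int g\psi$, where $\psi$ is a polynomial on each
chamber of $[0,1]^r$. The mixed difference
\[
\Delta(u,v)=\sum_{T\subseteq\{1,\dots,r\}}(-1)^{|T|}\psi(u_T,v_{T^c})
\]
is a polynomial on each chamber of $[0,1]^{2r}$. Testing $\psi$ against
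products of differences of narrow bumps shows that $\Delta=0$ at all
points of $J^{2r}$ with distinct coordinates. Every chamber meets
$J^{2r}$ in a non-empty open set, so $\Delta=0$ almost everywhere. For
every centered $g$ it follows that
$\int g\psi=\iint g(v)\Delta(u,v)\,du\,dv=0$.\qed
\end{proof}

Two silent functions of $s$ variables may still have a product that is
not silent. Let $Q(g,h)$ be the vector of the integrals of $g(t)h(t')$
over the chambers of $[0,1]^{2s}$. Call $g$ \emph{flat} if it is
centered and $\int gP=0$ over every chamber of $[0,1]^s$, for all
polynomials $P$ of degree at most $s$. The next proof uses
Grothendieck's double limit property; for a related fact about
increasing homeomorphisms see \cite{meg}.

\begin{lemma}\label{lem:quad}
Let $e_1,\dots,e_n$ be centered silent functions of $s$ variables with
$\|e_a\|_1\le1$. There are flat functions $g_1,\dots,g_n$ supported in
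$(J')^s$ with $\|g_a\|_\infty\le Ca^{6s}$ and
$Q(g_a,g_b)=-Q(e_a,e_b)$ for all $a,b$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the space of centered functions with integral zero
over each chamber of $[0,1]^s$. It contains the $e_a$. Put
\[
\Gamma(g,h)=(Q(g,g),Q(g,h),Q(h,h))\enspace,\qquad
\mathcal C=\{\Gamma(g,h):g,h\in\mathcal Z\}\enspace.
\]
For an interval $I$, let $g^I$ be the density of the image of $g\,dt$
under the increasing affine map $[0,1]\to I$, applied in every
variable. Then $Q(g^I,h^I)=Q(g,h)$. If $I,I'$ are disjoint and
$g,h\in\mathcal Z$, then $Q(g^I,h^{I'})=0$, since each entry is zero or
a product of chamber integrals. Hence $\mathcal C$ is a convex cone.

First, we show that $\mathcal C$ is a linear space. Otherwise some
linear functional is non-negative and not identically zero on
$\mathcal C$. By polarization it defines a positive semidefinite form
$\langle\cdot,\cdot\rangle$ on $\mathcal Z^2$ with
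$\langle G,G\rangle>0$ for some $G$. Cut $[0,1)$ into $M$ equal cells.
A \emph{placement} is a strictly increasing map of $[0,1)$ into itself
that is affine on each cell. Placements $\varphi$ act on
$\mathcal Z^2$ by taking images as above, and
$\langle\varphi G,\varphi G\rangle=\langle G,G\rangle$. If $\varphi$
and $\psi$ have disjoint ranges, $\langle\varphi G,\psi G\rangle$
depends only on how their image cells are interleaved.

Consider two interleavings that differ by exchanging a cell of
$\varphi$ with an adjacent cell of $\psi$. Keep all other cells fixed.
In the gap between them choose intervals $H_1<H_1'<H_2<H_2'<\cdots$,
and let $\varphi_a$ use $H_a$ and $\psi_b$ use $H_b'$. Then
$\langle\varphi_aG,\psi_bG\rangle$ has the value of one interleaving
for $a\le b$ and that of the other for $a>b$. Both sequences are
bounded in the Hilbert space defined by the form. Along weakly
convergent subsequences the two iterated limits agree, so the two
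values are equal. Hence all interleavings give the same value. It is
zero, as is seen by placing $\varphi$ entirely to the left of $\psi$.
Now let $\varphi$ and $\psi$ shrink each cell to its left and right
half. Then $(\varphi t,\psi t')$ lies in the chamber of $(t,t')$ unless
some $t_j$ and $t'_{j'}$ share a cell, which happens on a set of measure
at most $s^2/M$. Letting $M\to\infty$ gives $\langle G,G\rangle=0$, a
contradiction.

Second, every element of $\mathcal C$ is attained by a flat pair. Cut
$[0,1]$ into equal intervals $H_0<\dots<H_{s+1}$. Choose $b_j$
proportional to $(-1)^j\binom{s+1}{j}$ with $\sum b_j^2=1$, and replace
$g$ by $\sum_jb_jg^{H_j}$ and $h$ likewise. This preserves $\Gamma$.
The result is flat because a chamber integral of $g^{H_j}P$ is a
polynomial in $j$ of degree at most $\deg P$. Now fix flat pairs for a
basis of $\mathcal C$ and for its negatives. By scaling them and
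placing them in disjoint intervals, we attain every element of norm at
most $C$ by a flat pair with supremum norm at most $C$.

Finally, choose disjoint intervals $J_{ab}\subset J'$ of length
$1/(16b^3)$ for $a\le b$. They fit, as $\sum_b1/(16b^2)<1/8$. For $a<b$
the vector
\[
(0,-Q(e_a,e_b),0)=\Gamma(e_a,0)+\Gamma(0,e_b)-\Gamma(e_a,e_b)
\]
lies in $\mathcal C$. Represent it by a flat pair $(g,h)$ as above, and put
$g_{ab}=b^{-3s}g^{J_{ab}}$ and $g_{ba}=b^{3s}h^{J_{ab}}$. In the same
way represent $-\Gamma(e_a,0)$ and put $g_{aa}=g^{J_{aa}}$. The
summands of $g_a=\sum_bg_{ab}$ have disjoint supports and are bounded
by $Ca^{6s}$. Terms from different intervals contribute nothing to
$Q(g_a,g_b)$, which gives the claim.\qed
\end{proof}

A \emph{level field} is a random vector $K=(K_x)_{x\in\X}$ whose
entries are identically distributed on a finite subset of $\dN_0$.
High levels will be the good points. For $S\subseteq\X$ and
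$k\in\dN^S$, let $\kappa(S,k)$ be the joint cumulant of the indicators
$\one[K_x=k_x]$, $x\in S$.

\begin{theorem}\label{thm:hide}
There is $\varepsilon=\varepsilon(s)>0$ with the following property.
Let $K$ be an $(s-1)$-wise independent level field with
$\Pr(K_x=0)\ge1/4$ and
\begin{equation}\label{eq:small}
\sum_{S\ni x,\ 2\le|S|\le2s}\ \sum_{k\in\dN^S}(\max k)^{6s^2}\,|\kappa(S,k)|\le\varepsilon
\qquad\text{for all }x\enspace.
\end{equation}
Then $K$ can be coupled with a $2s$-uniform ranking $f$ such that
$K_x>K_y$ implies $f(x)<f(y)$ and, given $K$, the points of each
positive level are in uniformly random order.
\end{theorem}
\begin{proof}
For numbers $u_T\ge0$ indexed by sets of size at most $m$, write
$[u]=\max_x\sum_{T\ni x}u_T$. A tuple of sets is \emph{connected} if
its intersection graph is. For $j\le4$ and every $x$,
\begin{equation}\label{eq:conn}
\sum_{\substack{(T_1,\dots,T_j)\text{ connected}\\ x\in T_1\cup\dots\cup T_j}}
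u^{(1)}_{T_1}\cdots u^{(j)}_{T_j}\le C\,[u^{(1)}]\cdots[u^{(j)}]\enspace.
\end{equation}
Indeed, the sets can be listed so that the first contains $x$ and each
later one meets an earlier one. A \emph{packing} in $S$ is a possibly
empty family of disjoint subsets of $S$ of size at least $s$. For
$|S|\le m$ it has at most two members.

\smallskip\noindent\emph{Step 1: Real cost-values.}
Let $\pi_k=\Pr(K_x=k)$, and ignore levels with $\pi_k=0$. Tile $[0,1]$
from right to left by intervals $I_0,I_1,\dots$ of lengths
$\pi_0,\pi_1,\dots$, so that $J\cup J'\subseteq I_0$. Given $K$, draw
$t_x$ independently and uniformly from $I_{K_x}$. With
$\alpha_k=\one_{I_k}/\pi_k-\one_{I_0}/\pi_0$, the conditional density of
$t_x$ is $\one_{I_0}/\pi_0+\sum_{k\ge1}\one[K_x=k]\,\alpha_k$. Its
expectation is the constant $1$. For a vector $k$ write
$\alpha_k=\bigotimes_x\alpha_{k_x}$. Cumulants of orders $2,\dots,s-1$
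vanish, so by the moment-cumulant formula $t_S$ has the density
\[
p_S=\sum_{\mathcal B\text{ packing in }S}\ \prod_{B\in\mathcal B}\kappa_B\enspace,
\qquad \kappa_B=\sum_{k\in\dN^B}\kappa(B,k)\,\alpha_k\enspace.
\]
The $\kappa_B$ are centered and $[\|\kappa\|_1]\le C\varepsilon$. For
$|S|\le m$, the density $p_S$ equals a constant
$c_S\ge1-C\varepsilon\ge1/2$ on $I_0^S$.

\smallskip\noindent\emph{Step 2: Reweighting level zero.}
Let $\gamma_T$, $s\le|T|\le m$, be centered functions supported in
$I_0^T$ with $[\|\gamma\|_\infty]\le C\varepsilon$. We claim that the
law of $t$ can be changed so that, for $|S|\le m$, the density of $t_S$
becomes
\begin{equation}\label{eq:dens}
p_Sw_S\enspace,\qquad
w_S=\sum_{\mathcal D\text{ packing in }S}\ \prod_{D\in\mathcal D}\gamma_D\enspace,
\end{equation}
while the joint law of $K$ and the $t_x$ with $K_x>0$ stays the same.

Put $\beta_T=\gamma_T$ for $|T|<m$; the remaining $\beta_T$ are defined
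below. Propose each set $T$ independently with probability
$\rho_T=2\|\beta_T\|_\infty$, omitting sets with $\rho_T=0$. Accept a
proposed $T$ if it meets no other proposed set of size at most $|T|$.
Accepted sets are disjoint. For disjoint sets $A,A'$ of size $s$, the
probability that both are accepted is $\theta_{AA'}$ times the product
of their acceptance probabilities. Here
$\theta_{AA'}=\prod(1-\rho_T)^{-1}$, taken over the sets $T$ of size
$s$ that meet both. For $|T|=m$ put
\[
\beta_T=\gamma_T-\sum_{\{A,A'\}}(\theta_{AA'}-1)\,\gamma_A\gamma_{A'}\enspace,
\]
summing over the partitions of $T$ into two sets of size $s$. Since
$\theta_{AA'}-1$ is at most $C$ times the sum of the $\rho$'s in its
definition, (\ref{eq:conn}) gives $[\rho]\le C\varepsilon$. So $T$ is
accepted with probability
$q_T\ge\rho_T(1-m[\rho])\ge\|\beta_T\|_\infty$. Therefore
\[
W(t)=\E\prod_{T\text{ accepted}}\bigl(1+\beta_T(t_T)/q_T\bigr)\ge0\enspace,
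\]
where the expectation is over the proposals. Multiply the law of
$(K,t)$ by $W(t)$ and expand the product. Given $K$, averaging over
$t_x\in I_{K_x}$ removes every term that involves $x$. A term also
vanishes if it involves a point of positive level. Thus we obtain a
probability law with the same distribution of $K$ and of the $t_x$ with
$K_x>0$. The terms involving only points of $S$ sum to $w_S$, which
proves (\ref{eq:dens}).

\smallskip\noindent\emph{Step 3: Expanding the density.}
We group terms as in the Leonov--Shiryaev formula \cite{ls}. Let
$\Pi_T=\prod_{x\in T}(1-\int dt_x)$ be the projection onto centered
functions. Put
\[
G_T=\sum_{(\mathcal B,\mathcal D)}\Pi_T\Bigl(\prod_{B\in\mathcal B}\kappa_B\prod_{D\in\mathcal D}\gamma_D\Bigr)\enspace,
\]
summing over the pairs of packings in $T$ whose members together cover
$T$ and are connected. The densities (\ref{eq:dens}) are marginals of
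one law, so $p_Sw_S=\sum_{T\subseteq S}\Pi_T(p_Tw_T)$. The operator
$\Pi_T$ removes the pairs that do not cover $T$, and it factorizes over
connected components. Each component has at least $s$ points. Hence,
for $|S|=m$,
\begin{equation}\label{eq:exp}
p_Sw_S=1+\sum_{T\subseteq S,\ |T|\ge s}G_T+\sum_{\{A,A'\}}G_AG_{A'}\enspace,
\end{equation}
where $\{A,A'\}$ runs over the partitions of $S$ into two sets of size
$s$. The pairs with $\mathcal D=\{T\}$ contribute
$p_T\gamma_T=c_T\gamma_T$ to $G_T$. So $G_T=c_T\gamma_T+R_T$, where
$R_T$ is centered and involves only $\gamma_D$ with $|D|<|T|$. For
$|T|=s$ we have $R_T=\kappa_T$.

\smallskip\noindent\emph{Step 4: Choosing $\gamma$.}
Order $\X$ to identify $\dN^T$ with $\dN^s$ when $|T|=s$. List the
level vectors $k\in\dN^s$ by non-decreasing maximum, so that $k$ has
index at most $(\max k)^s$. The functions
$e_k=\alpha_k+\Lambda\alpha_k$ are silent and $\|e_k\|_1\le C$. After
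scaling, lemma \ref{lem:quad} gives flat $g_k$ supported in $(J')^s$ with
$\|g_k\|_\infty\le C(\max k)^{6s^2}$ and
$Q(g_k,g_{k'})=-Q(e_k,e_{k'})$.

In each variable, $e_k$ is constant on $J'$. Integrating $e_k(t)$ over
the $t$ for which $(t,t')$ lies in a given chamber therefore gives a
function of $t'$ that is a polynomial of degree at most $s$ on each
chamber of $(J')^s$. Thus $Q(e_k,g_{k'})=0$. The same argument with $1$
in place of $e_k$ shows that $g_{k'}$ is silent. It follows that
$Q(e_k+g_k,e_{k'}+g_{k'})=0$ for all $k,k'$. Define recursively
\[
\gamma_T=\frac1{c_T}\sum_k\kappa(T,k)(\Lambda\alpha_k+g_k)\ \text{ if }|T|=s\enspace,
\qquad
\gamma_T=\frac1{c_T}\Lambda R_T\ \text{ if }|T|>s\enspace.
\]
Each term of $R_T$ has $L^1$-norm at most
$2^m\prod\|\kappa_B\|_1\prod\|\gamma_D\|_\infty$. So (\ref{eq:small}),
(\ref{eq:conn}), and induction on $|T|$ give
$[\|\gamma\|_\infty]\le C\varepsilon$, as Step 2 requires. For $|T|>s$
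the function $G_T=R_T+\Lambda R_T$ is silent. For $|T|=s$ we have
$G_T=\sum_k\kappa(T,k)(e_k+g_k)$, so $G_T$ and all products $G_AG_{A'}$
are silent. By (\ref{eq:exp}) every chamber has probability $1/m!$. Let
$f$ be the ranking of $t$.\qed
\end{proof}

To check (\ref{eq:small}) we use Good's formula for cumulants
\cite{good}. Let $K$ be a function of independent variables $\omega_v$.
Take $r\ge2$ independent copies $\omega^1,\dots,\omega^r$ and form the
\emph{lists} $\Omega_v=\{\omega_v^1,\dots,\omega_v^r\}$. Something is
\emph{possible} if it occurs for some $\omega\in\prod_v\Omega_v$.
Suppose that the lists determine index sets $V_y$ such that, on
$\prod_v\Omega_v$, the level $K_y$ depends only on the coordinates in
$V_y$. Two points $y,y'$ are \emph{linked} if
$V_y\cap V_{y'}\neq\emptyset$.

\begin{lemma}\label{lem:cum}
For $|S|=r$, the number $|\kappa(S,k)|$ is at most $r^r$ times the
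probability that $S$ induces a connected graph of links and that
$K_y=k_y$ is possible for each $y\in S$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a primitive $r$-th root of unity and
$F_y=\sum_{j=1}^r\zeta^j\one[K_y(\omega^j)=k_y]$. For $B\subseteq S$
the joint cumulant of $(F_y)_{y\in B}$ is
$\kappa(B,k|_B)\sum_j\zeta^{j|B|}$, which vanishes for $0<|B|<r$. So
$\E\prod_{y\in S}F_y=r\kappa(S,k)$. The product has modulus at most
$r^r$, and it is zero unless each $K_y=k_y$ is possible. Condition on
the lists, and suppose that $S$ splits into non-empty parts $S_1,S_2$
with no link between them. Shifting the copies cyclically at all
$v\in\bigcup_{y\in S_1}V_y$ preserves the conditional law and
multiplies the product by $\zeta^{|S_1|}\ne1$. Its conditional mean is
therefore zero.\qed
\end{proof}

\section{An NFL-theorem for Unimodal Functions}\label{sec:uni}

Aldous showed that unimodal functions can be exponentially hard to
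optimize \cite{aldous}. This does not mean that all algorithms perform
alike on them, and by theorem \ref{thm:lower} they cannot do so for
five evaluations if $\ell$ is large. Pairwise independent cost-values,
uniform in $[0,1]$, already give at least
$N\int_0^{1/\ell}(1-\ell t)\,dt=N/(2\ell)$ local minima on average.
Nevertheless, we have:

\begin{theorem}[unimodal NFL]\label{thm:uni}
For all large $\ell$ there is a $4$-uniform distribution of unimodal
rankings of $\{0,1\}^\ell$.
\end{theorem}
\begin{proof}
First, we construct a level field. Fix a large constant $d$. For
$d\le n\le\ell$, an \emph{$n$-block} is a subcube obtained by fixing
the last $\ell-n$ bits. Every $n$-block $B\ne\X$ lies in one
$(n+1)$-block $B^+$. Choose independent uniform \emph{centers}
$\omega_B\in B$. The \emph{route} from $x$ to $y$ flips the differing
bits from left to right. A point is \emph{lonely} if none of its
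$\ell-d$ neighbors outside its $d$-block is the center of a $d$-block.
Assign labels as follows.
\begin{itemize}
\item The route from each lonely point to the center of its $d$-block
is labeled $1,2,\dots$ These labels are less than $d^2$.
\item For each $n$-block $B\neq\X$, the route from $\omega_B$ to
$\omega_{B^+}$ is labeled $n^2,n^2+1,\dots$ These labels are less than
$(n+1)^2$. We call it the route of $B$.
\item The route of $\X$ is the single point $\omega_\X$, labeled
$\ell^2$.
\end{itemize}
Let $K_x$ be the largest label of $x$, or $0$ if there is none.

Every $x\ne\omega_\X$ has a neighbor of higher level. If $K_x=0$, then
$x$ is not lonely and so is adjacent to a center. If $K_x>0$, then $x$
is not the end of the route that supplies its largest label, because
that end carries a larger label. The next point of this route has a
higher level. Hence the ranking provided by theorem \ref{thm:hide} with
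$s=2$ is unimodal.

Now we check the hypotheses of that theorem. The law of $K$ is
invariant under the translations $x\mapsto x\oplus v$. So the $K_x$ are
identically distributed, and counting labeled points gives
\[
\Pr(K_x>0)\le\sum_{n\ge d}(n+2)2^{-n}+(d+1)(1-2^{-d})^{\ell-d}\le3/4
\]
for large $d$ and $\ell$. Apply lemma \ref{lem:cum} with $2\le r\le4$.
Call $y$ \emph{$n$-marked} if it lies on one of the at most $16$
possible routes of some $n$-block. At most $16(n+2)2^{-n}N$ points are
$n$-marked. Call $y$ \emph{exposed} if some point $x$ of its $d$-block
is possibly lonely. Then none of the $\ell-d$ adjacent $d$-blocks has a
list consisting only of the neighbor of $x$. So $y$ is exposed with
probability at most $2^d(1-2^{-4d})^{\ell-d}$.

Let $V_y$ contain $B$ and $B^+$ (if defined) whenever $y$ lies on a
possible route of $B$. If $y$ is exposed, add its $d$-block and the
$\ell-d$ adjacent ones. The route of $B$ stays in $B^+$, so routes of
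$n$-blocks contribute at most three blocks to $V_y$. Conversely, an
$n$-block enters $V_y$ through routes for at most $48(n+2)$ points $y$,
and through exposure for at most $2^d\ell$ points. Thus every point has
at most $C2^d\ell^2$ links. Among the unexposed points with no mark
above $n$, every point has at most $Cn^2$ links, and all possible
levels are below $(n+1)^2$. Points that are neither marked nor exposed
have no links.

By translation invariance, the left side of (\ref{eq:small}) is at most
$4/N$ times the same sum over all $S$. Connected sets with an exposed
point contribute $o(1)$, because exposure is exponentially unlikely in
$\ell$, while the numbers of links and the levels are polynomial. There
are at most $Cn^72^{-n}N$ other connected sets with highest mark $n$.
For each of them, the weights $(\max k)^{24}$ of the possible $k$ sum
to at most $(n+1)^{56}$. Altogether the left side of (\ref{eq:small})
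is at most $C\sum_{n\ge d}n^{63}2^{-n}+o(1)$. Choose $d$ and then
$\ell$ large.\qed
\end{proof}

On this distribution every comparison-based algorithm has mean best
rank $(N+1)/4$ after three evaluations. Indeed, given the observed
order, each of the other $N-3$ points beats all three with probability
$1/4$. So four points are needed in corollary \ref{cor:app}. For large
$\ell$, unimodality guarantees that some comparison-based algorithm
beats random search at the fourth evaluation, and it gives no such
guarantee earlier.

\section{The Least Number of Local Minima}\label{sec:main}

Is theorem \ref{thm:lower} sharp for $i\ge1$, and does it remain sharp
for three further evaluations? We need a binomial version of the
moment problem. Fix $i\ge1$, and let $Z$ be binomial with parameters
$n$ and $1/M$. Among all $w:\{0,\dots,n\}\to[0,M]$ with
\begin{equation}\label{eq:mom}
\E[w(Z)Z^r]=\E[Z^r]\qquad\text{for }0\le r\le2i\enspace,
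\end{equation}
let $w_n$ minimize $w(0)\Pr(Z=0)$. Call the minimum $v(n,M)$. Since
$w=1$ is allowed, $v(n,M)\le1$.

\begin{lemma}\label{lem:mom}
If $M\to\infty$ and $n/M\to\lambda>0$, then
$\limsup v(n,M)\le\phi_i(\lambda)$.
\end{lemma}
\begin{proof}
For a vector $u$ of moments of orders $1,\dots,2i$, let $F(u)$ be the
infimum of $\mu(0)$ over the finitely supported laws $\mu$ on $\dN_0$
with these moments. The function $F$ is convex. The moment vector $u^*$
of $Z_\lambda$ is an interior point of its domain. Otherwise a
separating hyperplane would give a non-zero polynomial that is
non-negative on $\dN_0$ and has Poisson mean zero. A subgradient at
$u^*$, evaluated on point masses, gives an admissible $P$ of degree at
most $2i$ with $\E P(Z_\lambda)=F(u^*)$.

We claim that $F(u^*)\le\phi_i(\lambda)$. This is clear if $P(0)\le0$
or $\deg P<2i$. Otherwise $P$ has even degree, a negative leading
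coefficient, and $P(0)>0$. So $P(z)=(z+b)P_1(z)$ for some $b>0$. Then
$bP_1$ is admissible of degree $2i-1$, and $bP_1-P=-zP_1\ge0$ on
$\dN_0$. This proves the claim.

Given $\varepsilon>0$, continuity of $F$ at $u^*$ yields a simplex
with $u^*$ in its interior whose vertices belong to finitely supported
laws with $\mu(0)\le\phi_i(\lambda)+\varepsilon$. The binomial moment
vector eventually lies in this simplex and is matched by a mixture
$\mu$ of these laws. On their fixed finite support,
$\Pr(Z=z)\to\Pr(Z_\lambda=z)>0$. Hence $w(z)=\mu(z)/\Pr(Z=z)$ is
eventually at most $M$.\qed
\end{proof}

\begin{theorem}[least number of local minima]\label{thm:main}
For every fixed $m\ge1$,
\[
L_m(\ell)=\bigl(\Phi_{\lfloor(m-1)/4\rfloor}+o(1)\bigr)\,\frac{2^\ell}{\ell}\enspace.
\]
For $m\le4$ and large $\ell$, $L_m(\ell)=1$.
\end{theorem}
\begin{proof}
By theorems \ref{thm:lower} and \ref{thm:uni} and monotonicity in $m$,
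it remains to bound $L_{4i+4}$ from above for $i\ge1$. We apply theorem
\ref{thm:hide} with $s=2i+2$.

\smallskip\noindent\emph{The level field.}
Fix $\eta>0$ and positive integers $R,M$. Independently, put each point
into \emph{layer} $j$ with probability $\eta M/\ell$ for each
$j=1,\dots,R$, and otherwise into no layer. Points in layers are
\emph{candidates}. A cycle of candidates is \emph{short} if its length
is at most $4sR$. The \emph{inputs} of a candidate are its neighbors in
layers of smaller index, except that a candidate on a short cycle has
no inputs. Process the layers in increasing order. A candidate with $n$
inputs, $z$ of them active, becomes \emph{active} with probability
$w_n(z)/M$, using its own random number. Put $K_x=R+2-j$ if $x$ is
active and in layer $j$. For all other points let $K_x\in\{0,1\}$ be an
independent fair coin.

\smallskip\noindent\emph{Independence.}
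Condition on the layers, and let $\xi_x$ indicate that $x$ is active.
We claim that $\E\prod_{x\in S}(\xi_x-1/M)=0$ for every non-empty set
$S$ of at most $2i+1$ candidates. We use induction on the largest layer
that meets $S$.

Consider the graph formed by $S$, its inputs, their inputs, and so on,
in which each point is joined to its inputs. Every point is within
distance $R-1$ of $S$, so each component has diameter at most $2|S|R$.
If there were a cycle, there would be one of length at most
$4|S|R+1\le4sR$. This is impossible, since points on short cycles have
no inputs. So the graph is a forest.

Remove a point $x\in S$ of largest layer. The remaining components
carry independent variables, and the inputs of $x$ lie in different
components. By induction, these inputs are independently active with
probability $1/M$. By (\ref{eq:mom}) and symmetry, $w_n(Z)-1$ is
orthogonal to every product of at most $2i$ input indicators. So
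$\xi_x$ keeps the mean $1/M$ when at most $2i$ inputs are fixed.
Conditioning on the components that meet $S\setminus\{x\}$ proves the
claim.

Given the layers, any $2i+1$ levels are therefore independent, and the
law of each depends only on the layer of its point. The layers are
independent as well. Thus $K$ is an $(s-1)$-wise independent level
field, and $\Pr(K_x=0)=(1-R\eta/\ell)/2\ge1/4$ for large $\ell$.

\smallskip\noindent\emph{Cumulants.}
In lemma \ref{lem:cum}, let $\omega_y$ consist of the layer, the random
number, and the coin of $y$. The possible candidates form a set $A$
that contains each point independently with probability $O(1/\ell)$.
For $y\notin A$ take $V_y=\{y\}$. For $y\in A$ take the ball of radius
$R+4sR$ around $y$ in the subgraph of the hypercube induced by $A$. A
connected set $S\ni x$ with $2\le|S|\le2s$ requires $x\in A$, and it
lies in a ball of bounded radius around $x$ in this subgraph. The size
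of the ball is dominated by boundedly many generations of a branching
process with binomial offspring of bounded mean. Hence its moments are
bounded. The levels are bounded too, so the left side of
(\ref{eq:small}) is $O(1/\ell)$. For large $\ell$, theorem
\ref{thm:hide} gives a $(4i+4)$-uniform ranking.

\smallskip\noindent\emph{Local minima.}
An active point is a local minimum only if none of its inputs is
active. For a candidate with $n$ inputs, being active without an active
input has probability $v(n,M)$. There are $O(\ell^h)$ cycles of length
$2h\ge4$ through a point, and each needs $2h-1$ further candidates. So a
candidate lies on a short cycle with probability $O(1/\ell)$. In layer
$j$, its number of inputs thus converges in law to $Z_{(j-1)\eta M}$.

A point of level $1$ is a local minimum only if it has no active
neighbor. By pairwise independence and Chebyshev's inequality, having
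no active neighbor has probability at most $1/(R\eta)$. If the point
and its neighbors are all inactive, their coins and their order within
level $1$ are symmetric. This gives a further factor of at most
$1/(\ell+1)$. A point of level $0$ is a local minimum only if the coins
of all its neighbors are $0$, which has probability $2^{-\ell}$. Hence
\[
\limsup_{\ell\to\infty}\frac{\ell}{N}L_{4i+4}(\ell)
\le\eta\sum_{j=0}^{R-1}\E\,v(Z_{j\eta M},M)+\frac1{R\eta}\enspace.
\]
Let $M\to\infty$. By lemma \ref{lem:mom}, the law of large numbers, and
$v\le1$, the first term has upper limit at most
$\eta+\eta\sum_{j\ge1}\phi_i(j\eta)\le\eta+\Phi_i$. Finally let
$R\to\infty$ and then $\eta\to0$.\qed
\end{proof}

\section{Arbitrary Algorithms and Performance Measures}\label{sec:values}

In the scenario of \cite{it}, algorithms and measures may use the
cost-values themselves. Condition (\ref{eq:nfl}) then implies
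$m$-uniformity, so $\E\,\nu\ge L_m(\ell)$. Does the stronger condition
force more local minima? We use a result of Gravin, Sun, and Tang
\cite[Lemma 2.4]{gst}. For all $N$ and $\varepsilon'>0$ there is a
random $N$-element set $U$ of bounded positive integers with the
following property. Any two subfamilies $U_I,U_{I'}$ of its order
statistics with $|I|=|I'|$ have laws within total variation distance
$\varepsilon'$. This gives an approximate NFL-result, which we make
exact.

\begin{theorem}\label{thm:values}
Let an $m$-uniform distribution of rankings and $\varepsilon>0$ be
given. There are a finite set $\Y$ and a distribution $p$ of injective
functions $\X\to\Y$ that satisfies (\ref{eq:nfl}) for all algorithms
and measures, and whose distribution of rankings is within total
variation distance $\varepsilon$ of the given one. In particular, the
infimum of $\E\,\nu$ under (\ref{eq:nfl}), over all finite $\Y$, is
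$L_m(\ell)$.
\end{theorem}
\begin{proof}
Draw a ranking and, independently, the set $U$. Give the point of rank
$j$ the $j$-th smallest element of $U$. Let $p_0$ be the resulting
distribution, let $\bar p_0$ be its average over all permutations of
$\X$, and put $\mu=p_0-\bar p_0$. Under both distributions, the values
at any $m$ points are within distance $\varepsilon'$ of
$U_{\{1,\dots,m\}}$ in uniformly random order. So every marginal of
$\mu$ on at most $m$ points has absolute mass at most $4\varepsilon'$.

Fix an injective function $f_0$ whose values never occur in $U$. Let
$\mu_A$ be the image of $\mu$ when the values outside $A\subseteq\X$
are replaced by those of $f_0$. It is supported on injective functions.
Put
\[
\tau=\sum_{|B|\le m}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}\mu_A\enspace.
\]
Summing over all $B\subseteq\X$ would give $\mu$. The inner sum has
marginal zero on $S$ unless $B\subseteq S$. Hence $\tau$ and $\mu$ have
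the same marginals on $m$ points. The absolute mass of $\tau$ is at
most $4\cdot3^N\varepsilon'$.

Add to $p_0-\tau$ the images of $|\tau|$ under all $N!$ permutations of
$\X$. The result is a non-negative measure. Its marginals on $m$ points
are those of a permutation-invariant measure. After normalization it
satisfies (\ref{eq:nfl}) by lemma \ref{lem:nfl}(a), and its distance from
$p_0$ tends to zero with $\varepsilon'$.\qed
\end{proof}

For large $\ell$, an exact NFL-result for four evaluations of arbitrary
algorithms is thus compatible with unimodality with probability
$1-\varepsilon$. Probability one is impossible even for two evaluations
if $\ell\ge2$. To see this, let $y$ be the least second-best cost-value
among the functions in the support. Two points with costs at most $y$
must be the two best points. For unimodal functions they are neighbors,
which contradicts lemma \ref{lem:nfl}(a).

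\section{Conclusion}

The observation of \cite{it-ipl,it} on local minima was turned into a
sharp statement for every fixed number of evaluations. Equal
performance for four evaluations is compatible with unimodality. Five
evaluations force asymptotically half the local minima of a random
function, and this fraction increases at every fourth evaluation
thereafter, tending to one. The constructions need a large dimension,
and theorem \ref{thm:values} needs very many cost-values. We have not
optimized either, and the case where $m$ grows with $\ell$ remains
open.

\end{document}
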